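# Linear and Monotone SEMs Identify Exactly the Unions of Reachable Sets

Claude

*Autonomous unpublished manuscript*

## Abstract

Every acyclic directed mixed graph has a maximal arid projection, whose linear structural equation model (SEM) is everywhere identifiable. Fitting the projection yields a value for every causal effect, whether or not the data determine that effect in the original graph. We ask which of these values are always right. We show that they are exactly the everywhere identifiable effects, and we give a complete criterion that can be checked in polynomial time: once the treatments are deleted, the ancestors of the outcome must form a union of reachable sets.

The same criterion is complete for additive noise models, and for SEMs that are merely increasing in their errors. It also characterizes identifiability of unit-level counterfactuals, and it extends to any collection of additional experiments. For conditional effects the classes separate. We give a complete polynomial time criterion for the two nonlinear classes, and prove that the linear Gaussian problem is coNP-hard.

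## 1 INTRODUCTION

Which causal effects can be recovered in the presence of hidden confounding has been studied since the path analysis of Wright [24]. When the structural equations are unrestricted, there are complete graphical answers for joint effects [7, 21, 23], conditional effects [20] and data from several experiments [12]. In this theory an effect is identifiable if any two models that agree on the data agree on the effect.

For linear SEMs that notion is called *everywhere* or *global* identifiability. Drton, Foygel and Sullivant [2] characterized the acyclic directed mixed graphs (ADMGs) in which it holds for all parameters at once. Shpitser, Evans and Richardson [19] named these graphs *arid*. They also associated with every ADMG $\mathcal G$ a *maximal arid projection* $\mathcal G^\dagger$, whose linear SEM consists of the Gaussian distributions in the nested Markov model of $\mathcal G$.

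The projection is a statistical substitute for $\mathcal G$, but it is itself a path diagram, and causal effects can be read from it. Which of them are effects in $\mathcal G$? We answer this by determining all the everywhere identifiable effects of a linear SEM.

Let $A$ be a set of treatments, $Y$ a set of outcomes, and $D$ the set of ancestors of $Y$ after $A$ is deleted. Without functional restrictions, $p(x_Y\mid \mathrm{do}(x_A))$ is identifiable if and only if every district of $\mathcal G_D$ is reachable [16]. We prove that in a linear SEM it is identifiable if and only if **$D$ is a union of reachable sets**. In the language of [21], only hedges with a single root remain as obstructions. The criterion is the same for every class between linear Gaussian SEMs and SEMs that are increasing in a scalar error. Thus all the identifying power of linearity, short of genericity assumptions, comes from monotonicity.

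Work on individual effects in linear Gaussian SEMs has mostly concerned generic identifiability, which allows exceptional parameter values [5, 26]. For nonlinear models, recovering monotone errors from conditional distribution functions is a classical idea [9, 13, 17], and it has been used to identify counterfactuals in particular graphs [14]. For additive Gaussian noise, [10, 18] pass between single and joint interventions in particular designs. These results do not give a complete criterion for arbitrary graphs. We credit the ingredients borrowed from [2, 4, 8, 21] where they are used.

Sections 2 and 3 introduce the graphs and models. Section 4 proves the criterion, and Section 5 applies it to the maximal arid projection. Section 6 treats conditional effects. Examples and discussion follow in Sections 7 and 8.

## 2 PRELIMINARIES

Let $\mathcal G$ be an ADMG with vertex set $V$ and a fixed topological order $\prec$. We write $\mathrm{pa}$ and $\mathrm{an}$ for parents and ancestors, counting each vertex as its own ancestor. Vertices joined by a bidirected edge are *siblings*. The subgraph induced by $S$ is $\mathcal G_S$, and its *districts* are the components of its bidirected part. If there is only one, $S$ is *bidirected-connected*.

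A vertex is *fixable* in $\mathcal G_S$ if no other vertex of its district is its descendant, both being computed in $\mathcal G_S$. A set is *reachable* if it arises from $V$ by deleting fixable vertices one at a time. Reachable sets are closed under intersection, so every $S$ has a smallest reachable superset $\langle S\rangle_{\mathcal G}$ [19, Propositions 2 and 3]. They need not be closed under union.

The graph is *arid* if $\langle v\rangle_{\mathcal G}=\{v\}$ for all $v$. The parameters of a linear Gaussian SEM are everywhere identifiable exactly when its graph is arid [2, Theorem 2].

The projection $\mathcal G^\dagger$ has $u\to v$ when $u\in\mathrm{pa}(\langle v\rangle_{\mathcal G})$. A pair not joined in this way has $u\leftrightarrow v$ when $\langle\{u,v\}\rangle_{\mathcal G}$ is bidirected-connected. The projection is arid and has the same ancestral relations as $\mathcal G$ [19, Propositions 15 and 21].

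Call a set $C\ni v$ *$v$-rooted* if it is bidirected-connected and each of its vertices has a directed path to $v$ within $C$. The following description is standard; see [4].

**Lemma 1.** *The closure $\langle v\rangle_{\mathcal G}$ is the largest $v$-rooted set. It is obtained from $V$ by passing alternately to the ancestors of $v$ and to the district of $v$ in the current induced subgraph, until nothing changes.*

*Proof.* Childless vertices are fixable, and so is the last vertex of each district. Only $v$ is fixable in its closure, so the closure is $v$-rooted. While a $v$-rooted set is intact, none of its other vertices is fixable, so it lies in the closure. Finally, the alternating procedure preserves every $v$-rooted set and stops at one. □

Our counterexamples use two trees on a $v$-rooted set $C$. Write $C^-=C\setminus\{v\}$.

First, choose for each $u\in C^-$ one edge to a child in $C$. These *tree edges* lead every vertex of $C$ to $v$ by a unique path.

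Second, choose a bidirected spanning tree of $C$, orient it arbitrarily, and attach a number to each edge. The *net flow* at a vertex is the incoming total minus the outgoing total. The net flows sum to zero. Removing leaves one at a time shows that the map from edge values to net flows on $C^-$ is a group isomorphism, both over $\mathbb R$ and modulo any $\delta>0$.

## 3 MONOTONE STRUCTURAL EQUATION MODELS

**Definition 2.** A *monotone SEM* for $\mathcal G$ is a system
$$X_v=f_v(X_{\mathrm{pa}(v)},\epsilon_v),\qquad v\in V,$$
with the following properties:

- Each $f_v$ is Borel, and each $f_v(x_{\mathrm{pa}(v)},\cdot)$ is an increasing $C^1$ diffeomorphism of $\mathbb R$.
- The errors have a positive joint density $\mu$.
- If $S$ and $S'$ are disjoint and no bidirected edge joins them, then $\epsilon_S$ and $\epsilon_{S'}$ are independent.

We denote this class by $\mathcal M_{\rm mon}$. The subclass $\mathcal M_{\rm add}$ has equations $X_v=g_v(X_{\mathrm{pa}(v)})+\epsilon_v$. The further subclass $\mathcal M_{\rm lin}$ has $g_v=\sum_{u\in\mathrm{pa}(v)} b_{uv}X_u$ and centered Gaussian errors.

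The independence condition is the one advocated in [25]. It holds, in particular, if each error is a function of private noise and of independent variables attached to its bidirected edges.

### 3.1 Kernels

For $x\in\mathbb R^V$, let $e_v(x)$ be the solution $t$ of $x_v=f_v(x_{\mathrm{pa}(v)},t)$. With $x_{V\setminus S}$ held fixed, the map $x_S\mapsto e_S(x)$ is a triangular bijection of $\mathbb R^S$. Changing variables one coordinate at a time shows that it preserves null sets in both directions. It also shows that the law of $X_S$ under $\mathrm{do}(x_{V\setminus S})$ has density
$$q_S(x)=\mu_S(e_S(x))\prod_{v\in S}\frac{\partial e_v}{\partial x_v}(x), \tag{1}$$
where $\mu_S$ is a margin of $\mu$. This is the unique law for $x_S$ under which $e_S$ has density $\mu_S$. The observed density is $p=q_V$. Equalities between functions are understood almost everywhere.

For $v\in S$, let $S_{\prec v}$ be the set of its predecessors in $S$. Under $q_S$, the conditional distribution function of $x_v$ given $x_{S_{\prec v}}$ is
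$$F_{v,S}\big(e_v(x)\mid e_{S_{\prec v}}(x)\big), \tag{2}$$
where $F_{v,S}$ is that of $\epsilon_v$ given $\epsilon_{S_{\prec v}}$. Since $\mu$ is positive, $F_{v,S}$ is strictly increasing in its first argument.

The two steps of nonparametric identification [23] remain valid.

**Lemma 3.** *If $S'\subseteq S$ contains all its parents in $\mathcal G_S$, or is a district of $\mathcal G_S$, then $q_S$ determines $q_{S'}$.*

*Proof.* In the first case $e_{S'}$ does not involve $x_{S\setminus S'}$, so $q_{S'}$ is a margin of $q_S$. In the second, $\mu_S=\mu_{S'}\mu_{S\setminus S'}$. By (1) and (2), $q_{S'}$ is then the product over $v\in S'$ of the conditional densities of $x_v$ given $x_{S_{\prec v}}$ under $q_S$. □

### 3.2 Identifiability

Let $\mathcal E$ be a collection of subsets of $V$, called *experiments*, with $\emptyset\in\mathcal E$. The data are the kernels $q_{V\setminus E}$ for $E\in\mathcal E$. Purely observational data correspond to $\mathcal E=\{\emptyset\}$.

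**Definition 4.** A quantity is *identifiable* in a class of SEMs if it is equal in any two members of the class that give the same data.

For each vertex define
$$W_v=\bigcap_{E\in\mathcal E:\ v\notin E}(V\setminus E),\qquad C_v=\langle v\rangle_{\mathcal G_{W_v}}.$$
Every experiment either contains $v$ or is disjoint from $C_v$. By Lemma 1 these sets can be computed in polynomial time. For observational data, $C_v=\langle v\rangle_{\mathcal G}$.

## 4 UNIONS OF REACHABLE SETS

We first show that the kernels on which two monotone SEMs agree are closed under union and intersection. We then construct linear Gaussian models showing that nothing more can be identified.

### 4.1 The Lattice Of Shared Kernels

Let $M$ and $M'$ be monotone SEMs with the same observed density. Primes denote quantities belonging to $M'$.

**Lemma 5.** *We have $q_S=q'_S$ if and only if $e'_S=\psi(e_S)$ for some Borel map $\psi$.*

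*Proof.* If the kernels agree, then so do their conditional distribution functions. By (2),
$$F'_{v,S}(e'_v\mid e'_{S_{\prec v}})=F_{v,S}(e_v\mid e_{S_{\prec v}}),\qquad v\in S.$$
The left side is strictly increasing in $e'_v$. Solving in topological order expresses $e'_S$ as a function of $e_S$.

Conversely, suppose $e'_S=\psi(e_S)$. Under the common observed law, $e_S$ and $e'_S$ have densities $\mu_S$ and $\mu'_S$, so $\psi$ maps the first law to the second. Hence, for almost every $x_{V\setminus S}$, the vector $e'_S$ has density $\mu'_S$ under $q_S$. This property characterizes $q'_S$. □

**Proposition 6.** *The sets $S$ with $q_S=q'_S$ are closed under union and intersection. Consequently, if $C_v\subseteq S$ for all $v\in S$, then $q_S$ is identifiable in $\mathcal M_{\rm mon}$.*

*Proof.* Closure under union is immediate from Lemma 5. Suppose the kernels agree on $S_1$ and $S_2$, and let $v\in S_1\cap S_2$. In the coordinates $t=e_V(x)$, the function $e'_v$ is almost everywhere a function of $t_{S_1}$, and also of $t_{S_2}$. By Fubini's theorem it is a function of $t_{S_1\cap S_2}$. Lemma 5 now gives agreement on $S_1\cap S_2$.

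If two models give the same data, they therefore agree on $W_v$. By Lemmas 1 and 3 they agree on $C_v$, and hence on $S=\bigcup_{v\in S}C_v$. □

For mean effects in linear models, closure of experiments under union and intersection was found by Hyttinen, Eberhardt and Hoyer [8].

### 4.2 A Linear Family That The Data Cannot Distinguish

The next construction adapts the Laplacian construction of [2, Section 4].

**Lemma 7.** *Let $C$ be $v$-rooted. There are models $M_s\in\mathcal M_{\rm lin}$, $s\in\mathbb R$, that differ only in the equation and error of $v$, and have the following properties:*

*(i) Every $u\in C^-$ has total effect $s$ on $v$.*

*(ii) The law under any experiment that contains $v$, or is disjoint from $C$, does not depend on $s$.*

*Proof.* Give coefficient $s$ to the tree edges into $v$, coefficient $1$ to the other tree edges, and $0$ to all remaining edges. This gives (i).

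Attach independent standard normal variables to the bidirected spanning tree, and let $\eta_u$ be the net flows. Put
$$\epsilon_u=\eta_u\quad(u\in C^-),\qquad \epsilon_v=s\eta_v+\zeta,$$
where $\zeta$ and the errors outside $C$ are further independent standard normals. The error covariance is positive definite and has the required zeros.

If no vertex of $C$ is intervened on, then $X_v=s\sum_{u\in C}\eta_u+\zeta=\zeta$. If $v$ is intervened on, the only equation involving $s$ is removed. □

### 4.3 Linear, Additive And Monotone SEMs Identify The Same Effects

Let $X_Y(x_A)$ be the counterfactual obtained by solving the intervened equations with the actual errors $e_V(X)$. It is a function of $(X,x_A)$.

**Theorem 8.** *Let $A$ and $Y$ be disjoint, and let $D=\mathrm{an}_{\mathcal G_{V\setminus A}}(Y)$. The following are equivalent:*

*(i) $C_v\cap A=\emptyset$ for every $v\in D$.*

*(ii) The map $(X,x_A)\mapsto X_Y(x_A)$ is identifiable in $\mathcal M_{\rm mon}$.*

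*(iii) $p(x_Y\mid\mathrm{do}(x_A))$ is identifiable in $\mathcal M_{\rm mon}$.*

*(iv) $\mathbb E[X_Y\mid \mathrm{do}(x_A)]$ is identifiable in $\mathcal M_{\rm lin}$.*

*Hence (i) characterizes identifiability of $p(x_Y\mid\mathrm{do}(x_A))$ in every class between $\mathcal M_{\rm lin}$ and $\mathcal M_{\rm mon}$. For observational data, (i) says that $D$ is a union of reachable sets.*

*Proof.* Each vertex of $C_v$ has a directed path to $v$ within $C_v$. So (i) is equivalent to $C_v\subseteq D$ for all $v\in D$, which proves the last sentence.

Assume (i), and let $M$ and $M'$ give the same data. By Proposition 6 and Lemma 5, $e'_D=\psi(e_D)$. These functions involve only $x_D$ and $x_A$. In $M$, the counterfactual $X_D(x_A)$ is the unique solution of
$$e_D(x_D,x_A)=e_D(X).$$
It has a density, so for almost every $x_A$ the identity $e'_D=\psi(e_D)$ holds almost surely on both sides. Applying $\psi$ gives the equation that defines the counterfactual in $M'$. This proves (ii).

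Statement (ii) implies (iii) because the law of $X$ is known, and (iii) implies (iv).

Suppose (i) fails at $v$. Take the models of Lemma 7 for $C=C_v$. Also put coefficient $1$ along a directed path from $v$ to some $y\in Y$ that avoids $A$. This path meets $C$ only at $v$, so the data still do not depend on $s$. Let $a$ be the last vertex of $A\cap C$. Its tree path to $v$ contains no other treatment, so the coefficient of $x_a$ in $\mathbb E[X_y\mid\mathrm{do}(x_A)]$ is $s$. Thus (iv) fails. □

### 4.4 Knowing The Hidden Structure Does Not Help

A particular hidden variable DAG can impose rank restrictions that its latent projection does not record. These leave the criterion unchanged.

**Proposition 9.** *Let $\mathcal H$ be a DAG with hidden vertices and latent projection $\mathcal G$. Among linear SEMs on $\mathcal H$ with independent Gaussian errors of positive variance, $p(x_Y\mid\mathrm{do}(x_A))$ is identifiable if and only if Theorem 8(i) holds.*

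*Proof.* Eliminating the hidden variables gives a member of $\mathcal M_{\rm lin}$, so the condition is sufficient. Suppose it fails at $v$, and put $C=C_v$. Write $\zeta_w$ for the errors on $\mathcal H$ and $\omega_w$ for their variances. Unassigned coefficients are zero.

For hidden $h$ and $u\in C$, consider the directed paths from $h$ to $u$ on which only $u$ is observed. Let $\gamma_{hu}$ be the sum of their coefficient products. Let $O(h)$ be the set of vertices on these paths as $u$ ranges over $C$. Put $\kappa_h=\sum_{u\in C}\gamma_{hu}$, and $\kappa_u=1$ for $u\in C$. We first arrange that $\kappa_h\ne0$ whenever $O(h)\neq\emptyset$, and that
$$\sum_h\omega_h\kappa_h\gamma_{hu}<0\qquad\text{for all }u\in C^-. \tag{3}$$

Start from $O_0=\{v\}$. While $C\not\subseteq O_{i-1}$, bidirected-connectedness gives a hidden $h_i$ for which $O(h_i)$ meets both $C\cap O_{i-1}$ and $C\setminus O_{i-1}$. Put $O_i=O_{i-1}\cup O(h_i)$, and call the added vertices new. The paths under consideration never leave $O_{i-1}$ after entering it. So $h_i$ is new, and coefficients on edges out of new hidden vertices do not affect earlier stages.

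Give coefficient $1$ to the edges from new hidden vertices to new vertices. Then $\gamma_{h_iu}>0$ for each new $u\in C$. Follow one of the paths from $h_i$ to its first edge $w\to w'$ entering $O_{i-1}$. Inductively $\kappa_{w'}\neq0$, so $\kappa_{h_i}$ is a nonconstant affine function of the coefficient of this edge. Choose that coefficient to make $\kappa_{h_i}<0$. Each $\kappa_h$ with $O(h)\ne\emptyset$ is a nonzero polynomial in the path coefficients. A small perturbation therefore makes them all nonzero while preserving the strict inequalities obtained so far.

If $u$ is new at stage $i$, then $\gamma_{h_ju}=0$ for $j<i$. Thus (3) holds when $\omega_{h_1}\gg\omega_{h_2}\gg\cdots$ and the other hidden variances are smaller still.

For $u\in C^-$, let $\omega_u$ be minus the sum in (3). Choose a path of $\mathcal H$ that projects to a directed edge of $\mathcal G_C$ out of $u$, and give its first edge $u\to w$ coefficient $1/\kappa_w$. By backward induction, every $u\in C^-$ has total effect $1$ on $v$. Now multiply the coefficients of all edges into $v$ by $s$. Then
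$$X_v=sU+\zeta_v,\qquad U=\sum_{u\in C^-}\zeta_u+\sum_h\kappa_h\zeta_h.$$
By the choice of $\omega_u$, the variable $U$ is uncorrelated with each $\zeta_u+\sum_h\gamma_{hu}\zeta_h$ for $u\in C^-$. Hence it is independent of $X_{C^-}$. For small $s$, taking $\omega_v=1-s^2\operatorname{Var}U$ gives both properties in Lemma 7. Add a path from $v$ to $Y$ and conclude as in Theorem 8. □

## 5 THE MAXIMAL ARID PROJECTION PRESERVES EXACTLY THE IDENTIFIABLE EFFECTS

In this section the data are observational, so $C_v=\langle v\rangle_{\mathcal G}$. Lemmas 1 and 3 compute $q_{C_v}$ from $p$. Let $r_v(x)$ be the conditional distribution function of $x_v$ given $x_{C_v^-}$ in this kernel. It depends only on $x_v$ and the parents of $v$ in $\mathcal G^\dagger$.

Every identifiable kernel is a truncated factorization over these parent sets, corrected by a copula.

**Proposition 10.** *Let $S$ be a union of reachable sets, and let $c_S$ be the density of $r_S(X)$ under $p$. In every monotone SEM,*
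$$q_S(x)=c_S(r_S(x))\prod_{v\in S}\frac{\partial r_v}{\partial x_v}(x).$$

*Proof.* By (2), $r_v$ is a function of $e_{C_v}$, so $r_S$ is a function of $e_S$. It therefore has the same law under $q_S$ as under $p$. The map $x_S\mapsto r_S(x)$ is triangular, and each $x_v\mapsto r_v(x)$ is a distribution function with a positive density. The formula follows by changing variables. □

**Theorem 11.** *Each $M\in\mathcal M_{\rm lin}$ has the same covariance as a unique linear Gaussian SEM $M^\dagger$ for $\mathcal G^\dagger$. The two give the same $p(x_Y\mid\mathrm{do}(x_A))$ for every $M$ if and only if this effect is identifiable in $\mathcal M_{\rm lin}$.*

*Proof.* Existence follows from [19], but we need the explicit form. Let $\epsilon^\dagger_v$ be the residual from regressing $\epsilon_v$ on $\epsilon_{C_v^-}$. It equals $X_v$ minus a linear combination of its parents in $\mathcal G^\dagger$.

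Suppose $u\neq v$ and $\operatorname{Cov}(\epsilon^\dagger_u,\epsilon^\dagger_v)\ne0$. Then $C_u\cup C_v$ is bidirected-connected. If $u\in\mathrm{pa}(C_v)$, this union would be $v$-rooted, giving $C_u\subseteq C_v^-$ and zero covariance. So $u\notin\mathrm{pa}(C_v)$, and likewise $v\notin\mathrm{pa}(C_u)$. The closure $\langle\{u,v\}\rangle_{\mathcal G}$ contains $C_u\cup C_v$, so one of its districts contains both $u$ and $v$. It has no other district, since the last vertex of such a district would be fixable. Hence $u\leftrightarrow v$ in $\mathcal G^\dagger$. The residuals thus define $M^\dagger$, which is unique because $\mathcal G^\dagger$ is arid.

If the two effects always agree, the effect in $M$ is a function of the covariance, and so is identifiable.

Conversely, identifiability gives $C_v\subseteq D$ for all $v\in D$, by Theorem 8. Then $e^\dagger_D$ is a function of $e_D$. Lemma 5, applied to the ADMG with the edges of both graphs, gives $q_D=q_D^\dagger$. In both graphs the parents of $D$ lie in $D\cup A$, so this kernel is $p(x_D\mid\mathrm{do}(x_A))$ in both models. □

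The theorem of [2] also has a version for a single coefficient.

**Proposition 12.** *The coefficient of an edge $u\to v$ is identifiable in $\mathcal M_{\rm lin}$ if and only if $u\notin C_v^-\cup\mathrm{pa}(C_v^-)$.*

*Proof.* For two models with the same covariance, Proposition 6 and Lemma 5 make $e'_v$ a function of $e_{C_v}$, necessarily a linear one. Comparing coefficients of $x_v$ shows that $e'_v-e_v$ is a linear combination of $e_{C_v^-}$. It involves only variables in $C_v^-\cup\mathrm{pa}(C_v^-)$, which proves sufficiency.

If $u\in C_v^-$, choose $u\to v$ as a tree edge in Lemma 7. If instead $u\notin C_v$ has a child $w\in C_v^-$, modify that family by setting $b_{uw}=1$ and $b_{uv}=-s$. The two added contributions to $X_v$ cancel. In both cases $b_{uv}$ varies while the covariance stays fixed. □

An effect that fails the criterion may still be generically identifiable. It then necessarily has the defects of a weak instrument. The argument for confidence sets below is that of [3, 6].

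**Corollary 13.** *Suppose the total effect of $a$ on $y$ fails Theorem 8(i). No continuous function on the model's covariance matrices equals the effect on a dense set of parameters. Any confidence set with coverage at least $1-\alpha>0$ throughout $\mathcal M_{\rm lin}$ is unbounded with positive probability, at every parameter value and sample size.*

*Proof.* The proof of Theorem 8 gives one covariance $\Sigma^*$ at which the effect takes every real value. A continuous formula valid on a dense set would be valid everywhere, which is impossible.

Under $\Sigma^*$, the confidence set contains any given integer with probability at least $1-\alpha$. It therefore contains infinitely many integers with at least that probability. All nonsingular Gaussian sampling laws are mutually absolutely continuous. □

## 6 CONDITIONAL EFFECTS

We return to general $\mathcal E$ and consider $p(x_Y\mid\mathrm{do}(x_A),x_Z)$, with $A$, $Y$ and $Z$ disjoint. Now let $D=\mathrm{an}_{\mathcal G_{V\setminus A}}(Y\cup Z)$. Delete from $\mathcal G_D$ the directed edges out of $Z$. Let $K$ be the union of the components that meet $Y$, where edges of both types connect and directions are ignored. Such components are familiar from nonparametric identification [1].

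### 6.1 A Complete Criterion For Additive And Monotone SEMs

**Lemma 14.** *The kernel $q_K$ determines $p(x_Y\mid\mathrm{do}(x_A),x_Z)$. If $v\in K$ and $C_v\cap A=\emptyset$, then $C_v\subseteq K$.*

*Proof.* Since $K$ is a union of districts of $\mathcal G_D$, (1) gives $q_D=q_Kq_{D\setminus K}$. The two factors share only variables in $Z\cup A$. The conditional density is therefore obtained by integrating $q_K$ over $x_{K\setminus(Y\cup Z)}$ and normalizing in $x_Y$.

If $C_v$ avoids $A$, it lies in $D$, and hence in the district of $v$ in $\mathcal G_D$. □

The *canonical DAG* of an ADMG replaces each bidirected edge by a hidden parent of its two ends.

**Lemma 15.** *Let $v\in K$. For some $y\in Y$ and some linear SEM with independent Gaussian errors on the canonical DAG of $\mathcal G_D$,*
$$\rho:=\tau_y-\beta^T\tau_Z\neq0.$$
*Here $\tau$ is the vector of total effects of $v$, with $\tau_v=1$, and $\beta$ is the vector of regression coefficients of $X_y$ on $X_Z$.*

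*Proof.* Add a new parent $v^*$ of $v$ to the canonical DAG. Every vertex is an ancestor of $Y\cup Z$. For $u\in D$, the vertex $u$ and its parents, with $Z$ removed, form a clique in the moral graph. Along a path from $v$ to $Y$ in the graph defining $K$, consecutive cliques intersect. The first contains $v^*$ and the last meets $Y$. By the moralization criterion [11], $v^*$ and $Y$ are d-connected given $Z$.

Any d-connection in a DAG is a conditional dependence in some linear SEM on that DAG with independent Gaussian errors [22]. Choose such a model and delete $v^*$. If $\rho$ vanished for all $y\in Y$, restoring $v^*$ would leave the residuals of $X_Y$ on $X_Z$ unchanged. They would then be independent of $(X_Z,X_{v^*})$, contradicting the dependence. □

**Theorem 16.** *In each of $\mathcal M_{\rm add}$ and $\mathcal M_{\rm mon}$, the conditional effect $p(x_Y\mid\mathrm{do}(x_A),x_Z)$ is identifiable if and only if $C_v\cap A=\emptyset$ for every $v\in K$.*

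*Proof.* Sufficiency follows from Lemma 14 and Proposition 6.

Suppose the condition fails at $v$, and put $C=C_v$. Take the model of Lemma 15, and extend it to $V$ by isolated standard normal variables. Call its coefficients $b$, its errors $\eta$, its solution $X^0$ and its law $P$. We run a rounded version of this model, and use remainders modulo a small $\delta$ to carry a parity construction like those in [4, 21].

*Two models.* Write $\lfloor t\rfloor_\delta$ for $t$ rounded down to $\delta\mathbb Z$, and put $\{t\}_\delta=t-\lfloor t\rfloor_\delta$. Let $\xi_u$, $u\in V$, be independent and uniform on $[0,\delta)$, and independent of $\eta$. On $C^-$, generate them as the net flows modulo $\delta$ of independent uniform edge variables. Then $\Xi=\sum_{u\in C^-}\xi_u$ is, modulo $\delta$, minus the net flow at $v$.

For $u\in C$, let $T_u$ be the sum of $X_w$ over the tree edges $w\to u$. Define $M_\delta$ by
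$$X_u=\Big\lfloor\sum_wb_{wu}X_w\Big\rfloor_\delta+\mathbf 1_{u\in C^-}\{T_u\}_\delta+\epsilon_u,\qquad \epsilon_u=\lfloor\eta_u\rfloor_\delta+\xi_u .$$
Let $\chi(t)=\cos(2\pi t/\delta)$. Define $M'_\delta$ by adding $\chi(T_v)$ to the equation of $v$ and replacing its error by $\epsilon_v-\chi(\Xi)$.

The density of $\epsilon$ is the Gaussian density averaged over cells of side $\delta$, so it is positive. Since $\Xi\equiv\sum_{u\in C^-}\epsilon_u$ modulo $\delta$, the new error vector is a shear of $\epsilon$ and also has a positive density. Every error is a function of private noise and incident edge variables. Hence both models lie in $\mathcal M_{\rm add}$.

If an experiment avoids $C$, then $T_v\equiv\Xi$ modulo $\delta$, and the two added terms cancel. Every other experiment contains $v$. The models thus give the same data.

*The conditional effects differ.* Set $X_A$ by intervention to an independent standard normal vector, and let $P_\delta$ and $P'_\delta$ be the resulting laws. Modulo $\delta$, the sum $T_v$ now depends only on $X_A$ and $\xi_{V\setminus A}$. On the other hand, $\Xi$ contains $\xi_a$ for some $a\in A$. So $\Xi$ modulo $\delta$ is uniform and independent of $(\eta,X_A,\xi_{V\setminus A})$. Under $P'_\delta$,
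$$X_{V\setminus A}=X^0_{V\setminus A}+\tau N+O(\delta),\qquad N=\chi(T_v)-\chi(\Xi), \tag{4}$$
where the remainder has a deterministic bound and $N$ is independent of $\eta$.

Let $R=X_y-\beta^TX_Z$. Under $P$ it is centered Gaussian and independent of $(X_Z,X_A)$. Put $\lambda=\mathbb E_P\cos R>0$. By (4),
$$\mathbb E_{P'_\delta}\cos R=\lambda\,\mathbb E\cos(\rho N)+O(\delta)\le\lambda\,\big|\mathbb E\,e^{i\rho\cos\Theta}\big|+O(\delta), \tag{5}$$
where $\Theta$ is uniform on $[0,2\pi)$. The modulus does not depend on $\delta$, and it is less than $1$ because $\rho\ne0$.

The density of $P_\delta$ converges pointwise to that of $P$, and hence in $L^1$ by Scheffé's lemma. Put $\lambda_\delta=\mathbb E_{P_\delta}[\cos R\mid X_Z,X_A]$. Then
$$\mathbb E_{P_\delta}|\lambda_\delta-\lambda|=\sup_{|\varphi|\le1}\mathbb E_{P_\delta}\big[(\cos R-\lambda)\varphi(X_Z,X_A)\big]\le2\|P_\delta-P\|_1\to0,$$
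since the expectations in the supremum vanish under $P$. As $P$ has a positive continuous density, $\lambda_\delta\to\lambda$ in Lebesgue measure on bounded sets.

The laws $P'_\delta$ are tight by (4). Their densities are uniformly bounded, because their errors on $V\setminus A$ are those of $M_\delta$ plus independent noise in coordinate $v$. It follows that $\mathbb E_{P'_\delta}\lambda_\delta\to\lambda$.

If the two conditional effects agreed for all $\delta$, we would have $\mathbb E_{P'_\delta}\cos R=\mathbb E_{P'_\delta}\lambda_\delta\to\lambda$. This contradicts (5). □

### 6.2 The Linear Problem Is Hard

The criterion remains sufficient in $\mathcal M_{\rm lin}$, but it is no longer necessary. In a linear model, a path that makes a vertex relevant to the outcome can also serve as an instrument for its equation. No polynomial time criterion can account for this unless P = NP.

**Theorem 17.** *Deciding whether $p(x_y\mid\mathrm{do}(x_a),x_z)$ is identifiable in $\mathcal M_{\rm lin}$ is coNP-hard, even for observational data and single vertices $a,y,z$.*

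*Proof.* Take a CNF formula with $n$ variables and $m$ nonempty clauses. By adding tautological clauses, assume that every literal occurs. The graph has vertices $a,g,z$ and $y=j_0,j_1,\dots,j_n$. It also has two vertices $t_o$ and $o$ for each occurrence $o$ of a literal in a clause. Its edges are as follows:

- Each literal of variable $i$, with occurrences $o_1,\dots,o_k$, has a *route*
$$j_{i-1}\to t_{o_1}\to o_1\to\cdots\to t_{o_k}\to o_k\to j_i.$$
- The parents of $g$ are $a$ and all the occurrences. The parents of $z$ are $g$ and $j_n$.
- Put $L_0=\{a\}$ and $L_{m+1}=\{z\}$, and let $L_c$ be the set of occurrences in clause $c$. Consecutive layers are completely joined by bidirected edges. In addition, $g\leftrightarrow z$.

We show that the effect is identifiable exactly when the formula is unsatisfiable.

*Satisfiable formulas.* Fix a satisfying assignment, and choose one true occurrence in each clause. Together with $a$, $g$ and $z$, these form a $z$-rooted set. Take the family of Lemma 7 for this set. Also put coefficient $1$ on $j_n\to z$ and along the routes of the false literals, which avoid the rooted set.

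Observationally $X_z=X_{j_n}+\zeta$, so the covariance does not depend on $s$. Under $\mathrm{do}(x_a)$,
$$X_z=X_{j_n}+\zeta+s(x_a-\eta_a).$$
The conditional mean of $X_y$ is then $(x_z-sx_a)/\operatorname{Var}X_z$, which depends on $s$.

*Unsatisfiable formulas.* Take two parameter values with the same covariance, and regard their errors $\epsilon,\epsilon'$ as functions of the same $X$. In $\mathcal G_{V\setminus\{z\}}$ no directed edge joins two vertices that both have siblings, so this graph is arid. As $z$ has no children, $\epsilon_u=\epsilon'_u$ for all $u\ne z$, and
$$\epsilon_z-\epsilon'_z=\alpha X_g+\alpha' X_{j_n}=\sum_{u\ne z}k_u\epsilon_u$$
for some constants.

This difference is uncorrelated with $\epsilon_u$ whenever $u\ne z$ is not a sibling of $z$. For any district $Q$ of the subgraph induced by the support of $k$, its covariance with $\sum_{u\in Q}k_u\epsilon_u$ equals the variance of that sum, which is positive. So every such $Q$ contains a sibling of $z$. In particular, $k$ vanishes at all $j_i$ and $t_o$. Thus $\alpha'=k_{j_n}=0$, and $k_u$ is $\alpha$ times the total effect of $u$ on $g$.

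If $k_a=0$, Lemma 5 shows that the two models agree on $q_{V\setminus\{a\}}$, and hence on the conditional effect.

Suppose $k_a\ne0$. Then the support of $k$ contains a bidirected path from $a$ to $L_m$, and so meets every clause. Also $\alpha\ne0$ and $k_y=0$, so $y$ has zero total effect on $g$.

We claim that $y$ has zero total effect on $j_n$ as well. Otherwise, for each variable, some route has all its coefficients nonzero. Choose one such route per variable and declare its literal false. Every occurrence $o$ on these routes satisfies $0=k_{t_o}=b_{t_oo}k_o$, so $k_o=0$. All occurrences in the support of $k$ are therefore true. The assignment satisfies the formula, which is a contradiction.

Thus $y$ has zero total effect on $z$ in both models. Since $a$ has no parents, intervening on $a$ does not change this. As $y$ has neither parents nor siblings, the conditional effect equals $p(x_y)$ in both models. □

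## 7 EXAMPLES

Consider the graph with $a\to m\to y\leftarrow w$ and $a\leftrightarrow w\leftrightarrow m$; compare [15, Section 3.5]. The effect of $a$ on $y$ is not identifiable nonparametrically, because $\{m,w\}$ is not reachable. However, every singleton is reachable. Let $F(\cdot\mid x_a)$ be the observed distribution function of $X_m$ given $X_a=x_a$. In every monotone SEM, Proposition 10 gives
$$p(x_y\mid\mathrm{do}(x_a))=\mathbb E\big[p(x_y\mid x_m=\tilde X_m,\ x_w=X_w)\big],\qquad \tilde X_m=F^{-1}\big(F(X_m\mid X_a)\mid x_a\big).$$

Next consider the diabetes trial described in [19, Section 7]. Its directed edges are $t\to x\to bp\to\Delta bmi\to y$, $x\to\Delta bmi$ and $x\to y$, and its bidirected edges are $x\leftrightarrow bp\leftrightarrow y$. The only nontrivial closure of a vertex is $\langle bp\rangle=\{x,bp\}$.

By Theorem 11, the fitted projection gives the correct effects on $y$ of assigned exercise $t$, of weight loss $\Delta bmi$, and of actual exercise $x$ and weight loss jointly. It does not in general give the correct effect of $x$ alone, because $bp$ remains an ancestor of $y$ after $x$ is deleted. That effect is generically identifiable using $t$ as an instrument, but Corollary 13 applies to every method of estimating it.

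## 8 DISCUSSION

The closures of single vertices were used in [19] to build a well-behaved statistical model. We have shown that they also determine which joint causal effects are identifiable. The answer is the same from linear Gaussian DAGs with known hidden structure up to arbitrary monotone SEMs.

Our results concern identifiability at every model in a class, and do not settle generic identifiability. They assume scalar errors with a positive joint density, and access to the observational distribution. The counterexamples in Theorem 16 use structural functions that are discontinuous in the parents. We do not know the criterion for conditional effects when continuity is required, and Theorem 17 shows that restricting the functions can change it substantially.

## References

[1] J. D. Correa, S. Lee, and E. Bareinboim. Nested counterfactual identification from arbitrary surrogate experiments. In *NeurIPS*, 2021.

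[2] M. Drton, R. Foygel, and S. Sullivant. Global identifiability of linear structural equation models. *Annals of Statistics*, 39(2):865–886, 2011.

[3] J.-M. Dufour. Some impossibility theorems in econometrics with applications to structural and dynamic models. *Econometrica*, 65(6):1365–1387, 1997.

[4] R. J. Evans. Dependency in DAG models with hidden variables. In *UAI*, 2021.

[5] R. Foygel, J. Draisma, and M. Drton. Half-trek criterion for generic identifiability of linear structural equation models. *Annals of Statistics*, 40(3):1682–1713, 2012.

[6] L. J. Gleser and J. T. Hwang. The nonexistence of 100(1−α)% confidence sets of finite expected diameter in errors-in-variables and related models. *Annals of Statistics*, 15(4):1351–1362, 1987.

[7] Y. Huang and M. Valtorta. Pearl's calculus of intervention is complete. In *UAI*, 2006.

[8] A. Hyttinen, F. Eberhardt, and P. O. Hoyer. Learning linear cyclic causal models with latent variables. *Journal of Machine Learning Research*, 13:3387–3439, 2012.

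[9] G. W. Imbens and W. K. Newey. Identification and estimation of triangular simultaneous equations models without additivity. *Econometrica*, 77(5):1481–1512, 2009.

[10] O. Jeunen, C. Gilligan-Lee, R. Mehrotra, and M. Lalmas. Disentangling causal effects from sets of interventions in the presence of unobserved confounders. In *NeurIPS*, 2022.

[11] S. L. Lauritzen, A. P. Dawid, B. N. Larsen, and H.-G. Leimer. Independence properties of directed Markov fields. *Networks*, 20(5):491–505, 1990.

[12] S. Lee, J. D. Correa, and E. Bareinboim. General identifiability with arbitrary surrogate experiments. In *UAI*, 2019.

[13] R. L. Matzkin. Nonparametric estimation of nonadditive random functions. *Econometrica*, 71(5):1339–1375, 2003.

[14] A. Nasr-Esfahany, M. Alizadeh, and D. Shah. Counterfactual identifiability of bijective causal models. In *ICML*, 2023.

[15] J. Pearl. *Causality: Models, Reasoning, and Inference*. Cambridge University Press, second edition, 2009.

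[16] T. S. Richardson, R. J. Evans, J. M. Robins, and I. Shpitser. Nested Markov properties for acyclic directed mixed graphs. *Annals of Statistics*, 51(1):334–361, 2023.

[17] M. Rosenblatt. Remarks on a multivariate transformation. *Annals of Mathematical Statistics*, 23(3):470–472, 1952.

[18] S. Saengkyongam and R. Silva. Learning joint nonlinear effects from single-variable interventions in the presence of hidden confounders. In *UAI*, 2020.

[19] I. Shpitser, R. J. Evans, and T. S. Richardson. Acyclic linear SEMs obey the nested Markov property. In *UAI*, 2018.

[20] I. Shpitser and J. Pearl. Identification of conditional interventional distributions. In *UAI*, 2006.

[21] I. Shpitser and J. Pearl. Identification of joint interventional distributions in recursive semi-Markovian causal models. In *AAAI*, 2006.

[22] P. Spirtes, C. Glymour, and R. Scheines. *Causation, Prediction, and Search*. MIT Press, second edition, 2000.

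[23] J. Tian and J. Pearl. A general identification condition for causal effects. In *AAAI*, 2002.

[24] S. Wright. Correlation and causation. *Journal of Agricultural Research*, 20:557–585, 1921.

[25] Q. Zhao. On statistical and causal models associated with acyclic directed mixed graphs. arXiv:2501.03048, 2025.

[26] Generic identification in tree-shaped structural causal models: a complete graphical criterion. Preprint, arXiv:2612.49087.
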